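\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\BE}{\mathrm{BE}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Imag}{\operatorname{Im}}

\begin{document}

\begin{frontmatter}

\title{The Exact Resolution Limit for Bayes Error Determination with Categorical Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how precisely the best possible performance of a classifier can be inferred from $n$ observations whose categorical features take $k$ combinations of values. When $n$ is of order $k/\log k$, the data reveal the Fourier transform of the histogram of the square roots of the cell probabilities up to the frequency $2\sqrt{n\log k}$, and asymptotically nothing more about that histogram. As a result, the minimax error of every continuous performance limit, including the Bayes error and the largest AUC, converges to the value of one extremal problem. For all larger $n$, the minimax error for the binary Bayes error is $(1+o(1))\frac{\beta}{2}\sqrt{k/(n\log k)}$, where $\beta=0.2801\ldots$ is Bernstein's constant, and an algorithm attaining it is given. Exact minimax errors are also obtained for the best ROC curve, the total variation distance and the Shannon entropy.
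\end{abstract}

\end{frontmatter}

\section{Introduction}

Before effort is spent on a classifier, one would like to know how well any classifier can do with the available features. For categorical features and two classes, Michelucci et al.\ \cite{ild} answer this question on a given dataset. Their intrinsic limit determination (ILD) algorithm groups observations with equal features into \emph{buckets} and returns the largest accuracy and the best ROC curve that a model can reach on those observations. They also point out what remains open. When the buckets hold few observations the result reflects overfitting, and with one observation per bucket it always announces a perfect classifier. What is really wanted is the limit for the population from which the data were drawn, with an error bar.

For unrestricted features, no estimate of the Bayes error (BE) has a guaranteed rate of convergence \cite{antos}. For $k$ buckets, Valiant and Valiant \cite{vv1,vv2} showed that on the order of $k/\log k$ observations are necessary and sufficient to estimate the entropy or the total variation distance. The minimax rates were then found for the entropy \cite{jvhw,wuyang}, for the total variation distance and the BE \cite{jhw,jhfw}, and for the sorted distribution \cite{lmm}. All these results hold up to unspecified factors. The upper bounds use polynomials whose degree is a small multiple of $\log k$, the lower bounds match a large multiple of $\log k$ moments, and the two do not meet. Duality theorems \cite{vv2,pw} show that linear estimators are nearly optimal, through optimization problems that depend on $n$ and $k$, but do not give their exact asymptotic value. To the best of our knowledge, it was not known what exactly a sample of size $k/\log k$ reveals, or whether the normalized minimax error of any of these quantities has a limit.

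The closest exact results concern Gaussian noise. Cai and Low \cite{cailow} found that Bernstein's constant governs the estimation of the $\ell_1$ norm of a vector of bounded normal means; for unbounded means they obtained the rate. Butucea and Tsybakov \cite{bt} obtained exact constants in deconvolution from a sharp frequency cutoff.

This paper makes two contributions. The first is the Resolution Theorem, which describes exactly what the data reveal about the histogram of the bucket probabilities when $n$ is of order $k/\log k$. It gives the limiting minimax error of every continuous performance limit, for any number of classes. The second is a closed form for larger samples. With two classes and $n\log k/k\to\infty$, a Bayes error known to be at most $b$ can be determined to within
\[
(1+o(1))\,\beta\sqrt{\frac{b\,k}{2n\log k}},\qquad \beta=0.28016\ldots,
\]
and no better. Formulas of the same kind are proved for the best ROC curve, the total variation distance and the entropy.

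The general plan of the proofs is due to Lepski, Nemirovski and Spokoiny \cite{lns}: approximate the target by a function that has an unbiased estimator, and take the least favourable priors from the dual of the approximation problem. The square root used below is the classical variance-stabilizing transformation for counts. The new step is to work with band-limited functions of the square roots of the probabilities. Two estimates in the complex domain, Lemmas \ref{lem:sharp} and \ref{lem:hide}, then produce the same exponent for the upper and the lower bound, even when almost all buckets are empty.

Section \ref{sec:notation} sets up the problem and Section \ref{sec:framework} develops the tools. Section \ref{sec:resolution} proves the Resolution Theorem, Section \ref{sec:binary} treats binary classification, and Section \ref{sec:concl} concludes. The entropy is treated in the appendix.

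\section{Mathematical Notation and Bucket Profiles}
\label{sec:notation}

There are $k$ buckets and a fixed number $D$ of classes, labelled $0,\dots,D-1$. A \emph{population} is an array $P=(p_1,\dots,p_k)$ with $p_i\in[0,\infty)^D$, where $p_{ij}$ is the probability of bucket $i$ and class $j$. Its vector of class proportions $\sum_ip_i$ lies in the probability simplex $\Delta\subset\R^D$. The data are $n$ independent observations from $P$, and estimators may be randomized.

Squares and square roots of vectors are taken coordinatewise, $|x|$ is the Euclidean norm and $|x|_1$ the $\ell_1$ norm. The symbol $\Poi(\lambda)$ denotes a vector of independent Poisson variables with mean $\lambda$, and $\hat\mu(\omega)=\int e^{\ii\omega\cdot x}d\mu(x)$. The spectrum of a function is the support of its Fourier transform. Logarithms are natural, and
\[
c_k=\frac{4n\log k}{k}.
\]
Limits are taken along any sequence of pairs $(k,n)$ with $k\to\infty$ and $c_k$ bounded away from zero. Constants $C$ may depend on fixed parameters and fixed functions, but never on $k$, $n$, $P$ or the data.

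\begin{definition}
The \emph{score distribution} of $P$ is the probability measure $S_P=\sum_{i:p_i\neq0}|p_i|_1\,\delta_{p_i/|p_i|_1}$ on $\Delta$. For a nonempty closed set $\Pi\subseteq\Delta$, let $\mathcal S_\Pi$ be the compact set of probability measures on $\Delta$ with mean in $\Pi$. An \emph{intrinsic limit} is a weakly continuous function $A:\mathcal S_\Pi\to\R$.
\end{definition}

The measure $S_P$ is the law of the vector of conditional class probabilities, as in Blackwell's comparison of experiments \cite{blackwell}, and its mean is the vector of class proportions. The Bayes error $\BE(P)=\int(1-\max_jy_j)\,dS_P(y)$ is an intrinsic limit with $\Pi=\Delta$. So are the smallest logarithmic loss and the smallest Brier score. For $D=2$ and $\Pi=\{\rho\}$ with $\rho_0\rho_1>0$, so is the largest AUC,
\[
\frac12+\frac1{4\rho_0\rho_1}\iint|y_1-y_1'|\,dS_P(y)\,dS_P(y').
\]
The ILD algorithm evaluates the BE and the largest AUC at the empirical distribution.

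\begin{definition}
The \emph{profile} $\mu_P$ is the law on $\R^D$ of the vector $\sqrt{4n(\log k)\,p_I}$, with $I$ uniform on $\{1,\dots,k\}$, after each coordinate is given an independent random sign.
\end{definition}

The \emph{energy} of a measure $\mu$ on $\R^D$ is $\int|x|^2d\mu$. Let $M_\mu$ be the image of $|x|^2d\mu(x)$ under the map $x\mapsto x^2/|x|^2\in\Delta$. Every profile has energy $c_k$, and
\begin{equation}
M_{\mu_P}=c_kS_P.
\label{eq:M}
\end{equation}

\begin{definition}
Two probability measures $\mu,\nu$ on $\R^D$ are \emph{twins} if they are invariant under sign changes of the coordinates, have finite energy, and satisfy $\hat\mu(\omega)=\hat\nu(\omega)$ for all $|\omega|\le1$.
\end{definition}

Twins have the same second moments. Hence $M_\mu$ and $M_\nu$ have the same total mass and the same first moments.

\begin{definition}
\label{def:exact}
Consider an estimation problem over a set of populations, and write $\mathrm{err}$ for the absolute error. A sequence $r=r_k>0$ is the \emph{exact error} of the problem if, for every $\alpha\in(0,1)$:
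\begin{enumerate}
\item[(i)] some estimator satisfies $\sup_P\E\,(\mathrm{err}-(1+\alpha)r)_+=o(r)$;
\item[(ii)] every estimator satisfies $\sup_P\E\,\mathrm{err}\ge(1-\alpha-o(1))r$ and $\sup_P\Pr\{\mathrm{err}\ge(1-\alpha)r\}\ge\frac12-o(1)$.
\end{enumerate}
\end{definition}

In that case the minimax mean absolute error is $(1+o(1))r$. So is the smallest half-width of a fixed-width confidence interval, at every fixed level in $(\frac12,1)$.

\section{Mathematical Framework}
\label{sec:framework}

\subsection{Estimating low frequencies}

Let $G$ be entire on $\mathbb C^D$, even in each coordinate and real on $\R^D$, and let $T\ge1$. Then $\Gamma(\lambda)=G(\sqrt{4T\lambda})$ is entire in $\lambda$. For a vector of counts $N$, define in multi-index notation
\begin{equation}
G^\sharp(N)=\partial^N\big[e^{\sum_j\lambda_j}\Gamma(\lambda)\big]_{\lambda=0}=\sum_{l\le N}\binom Nl\partial^l\Gamma(0).
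\label{eq:sharp}
\end{equation}
The Taylor series of the bracket shows that $\E\,G^\sharp(N)=\Gamma(\lambda)$ for $N\sim\Poi(\lambda)$. The next lemma compares this unbiased estimator with the plug-in value $G(x_N)$, where $x_N=\sqrt{4TN}$. The two coincide when $\Gamma$ is affine.

\begin{lemma}
\label{lem:sharp}
For $\delta\in(0,1)$ there is $C=C(D,\delta)$ such that
\[
|G^\sharp(N)-G(x_N)|\le Ce^{(1/2+\delta)T}\sup_{z\in\mathbb C^D}\frac{|G(z)-G(x_N)|}{(1+|z-x_N|)^4\,e^{|\Imag z|}}.
\]
\end{lemma}

\begin{proof}
We may assume that $G(x_N)=0$ and that the supremum is $1$. Set $\lambda_j=0$ in the coordinates where $N_j=0$. In the others, apply Cauchy's formula on the circles $\lambda_j=N_je^{\ii\phi_j}$, $|\phi_j|\le\pi$. Put
\[
z_j=2\sqrt{TN_j}\,e^{\ii\phi_j/2},\qquad b_j=\sqrt{N_j}\sin(\phi_j/2).
\]
Since $|e^{\lambda_j}|=e^{N_j-2b_j^2}$ and $N_j!\le e\sqrt{N_j}\,(N_j/e)^{N_j}$ for $N_j\ge1$,
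\[
|G^\sharp(N)|\le C\int e^{-2|b|^2}|G(z)|\prod_{j:N_j>0}\sqrt{N_j}\,d\phi_j .
\]
Here $|\Imag z|=2\sqrt T|b|$ and $|z-x_N|\le3\sqrt T|b|$. Moreover,
\[
2\sqrt T|b|-2|b|^2\le\frac{(1+\delta)T}2+\frac{2|b|^2}{1+\delta}-2|b|^2\le\frac{(1+\delta)T}2-\delta|b|^2 .
\]
Therefore $e^{-2|b|^2}|G(z)|\le CT^2e^{(1+\delta)T/2}e^{-\delta|b|^2/2}$. The last factor has a bounded integral because $|b_j|\ge\sqrt{N_j}|\phi_j|/\pi$. Finally $T^2\le Ce^{\delta T/2}$.
\end{proof}

Call $G$ \emph{admissible} if in addition, for some constant $B$,
\[
|\nabla G(z)|\le B(1+|z|)e^{|\Imag z|}\qquad(z\in\mathbb C^D).
\]
For $|\omega|\le1$ the function $G_\omega(x)=\prod_j\cos(\omega_jx_j)$ is admissible, and $\int G_\omega\,d\mu=\hat\mu(\omega)$ for every sign-invariant $\mu$.

All estimators below are built as follows. Fix $\eta\in(0,\frac12)$, draw $n^*\sim\Poi((1-\eta)n)$, and aggregate the first $n^*$ observations into buckets. With an unlimited supply of observations, this gives independent count vectors $N_i\sim\Poi((1-\eta)np_i)$. The event $n^*>n$ has probability at most $e^{-\eta^2n/2}$. Estimates are always clipped to the range of their target, so this event is negligible in every bound below and will be ignored.

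\begin{lemma}
\label{lem:Z}
Let $G$ be admissible, $T=(1-\eta)\log k$ and $Z_G=\frac1k\sum_iG^\sharp(N_i)$. For every $q\ge2$, with $C=C(D,\eta,q)$,
\[
\E Z_G=\int G((1-\eta)x)\,d\mu_P(x),\qquad
\|Z_G-\E Z_G\|_{L^q}\le CB\,k^{-\eta/4}\sqrt{1+c_k}.
\]
\end{lemma}

\begin{proof}
Let $x_i=\sqrt{4T(1-\eta)np_i}=(1-\eta)\sqrt{4n(\log k)p_i}$. Then $\E\,G^\sharp(N_i)=G(x_i)$, which gives the mean. For real $x$ and complex $z$, integration along a segment gives
\[
|G(z)-G(x)|\le B(1+|x|)(1+|z-x|)^2e^{|\Imag z|}.
\]
Together with Lemma \ref{lem:sharp} for $\delta=\eta/8$, this yields
\[
|G^\sharp(N_i)-G(x_i)|\le CB(1+|x_i|)(1+|x_{N_i}-x_i|)^2\,k^{1/2-3\eta/8}.
\]
For a scalar $N\sim\Poi(\lambda)$, each moment of $|\sqrt N-\sqrt\lambda|$ is bounded uniformly in $\lambda$. Indeed, this quantity is at most $|N-\lambda|/\sqrt\lambda$ if $\lambda\ge1$ and at most $1+N$ otherwise. Hence $\|G^\sharp(N_i)-G(x_i)\|_{L^q}\le CB(1+|x_i|)k^{1/2-\eta/4}$. For independent centred variables, the Marcinkiewicz--Zygmund inequality gives $\|\sum_iW_i\|_{L^q}^2\le C\sum_i\|W_i\|_{L^q}^2$. The claim follows from $\sum_i|x_i|^2\le kc_k$.
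\end{proof}

\subsection{Hiding high frequencies}

\begin{lemma}
\label{lem:hide}
Fix $\eta\in(0,\frac12)$ and let $T=(1+\eta)\log k$ and $\varepsilon=k^{-\eta/4}$. There are random vectors $U,V$ in $\R^D$, with laws depending only on $D$ and $\eta$, with $\E|U|^4<\infty$ and $|V|=1$, for which the following holds.

Let $\mu,\nu$ be probability measures on $\R^D$, possibly depending on $k$, with $\hat\mu=\hat\nu$ on the unit ball. With all ingredients independent, let
\begin{equation}
Y=\begin{cases}X^2&\text{with probability }1-\varepsilon,\\
(X'+U)^2+T^2V^2&\text{with probability }\varepsilon,\end{cases}
\label{eq:Y}
\end{equation}
where $X'\sim(\mu+\nu)/2$. Draw independent copies $Y_1,\dots,Y_k$ and then counts $N_i\sim\Poi(Y_i/4T)$. The total variation distance between the laws of $(N_1,\dots,N_k)$ for $X\sim\mu$ and for $X\sim\nu$ tends to zero.
\end{lemma}

A draw from the second line of \eqref{eq:Y} will be called \emph{exceptional}.

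\begin{proof}
Let $\delta=\eta/8$. Choose finitely many unit vectors $v_l$ and a smooth partition of unity $(\theta_l)$ on the unit sphere, with $\theta_l$ supported in $\{w:w\cdot v_l\ge1-\delta/4\}$. Let $\chi$ be smooth, equal to $0$ on $[0,1-\delta/4]$ and to $1$ on $[1,\infty)$. The functions $m_l(\omega)=\chi(|\omega|)\theta_l(\omega/|\omega|)$ have bounded derivatives of every order, and they sum to $1$ for $|\omega|\ge1$. Define $\kappa_l$ by
\[
\int\kappa_l(u)e^{\ii\omega\cdot u}du=m_l(\omega)e^{-T\omega\cdot v_l}.
\]
On the support of $m_l$ we have $\omega\cdot v_l\ge\max(1-\delta/2,|\omega|/2)$, so
\[
e^{-T\omega\cdot v_l}\le e^{-(T-1)(1-\delta/2)}e^{-|\omega|/2}.
\]
Thus the derivatives of $m_l(\omega)e^{-T\omega\cdot v_l}$ up to order $D+5$ have $L^1$ norm at most $CT^{D+5}e^{-(1-\delta/2)T}$. Consequently
\begin{equation}
|\kappa_l(u)|\le Ce^{-(1-\delta)T}(1+|u|)^{-D-5}.
\label{eq:kappa}
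\end{equation}
Let $U$ have density proportional to $(1+|u|)^{-D-5}$, and let $V$ be uniform on the $v_l$.

Fix a count vector $N$. Write $\mathsf p(\lambda)=\prod_je^{-\lambda_j}\lambda_j^{N_j}/N_j!$ and $h(x)=\mathsf p(x^2/4T)$. For real $a,b$ one has $|e^{-(a-\ii b)^2}(a-\ii b)^{2m}|=e^{2b^2}e^{-(a^2+b^2)}(a^2+b^2)^m$. So for real $y$ and a unit vector $v$,
\begin{equation}
|h(y-\ii Tv)|=e^{T/2}\,\mathsf p\Big(\frac{y^2+T^2v^2}{4T}\Big).
\label{eq:shift}
\end{equation}
Since $h$ is a polynomial times a Gaussian, $h(z)=\int\tilde h(\omega)e^{\ii\omega\cdot z}d\omega$ for all complex $z$, with $\tilde h$ of the same kind. Hence
\[
\int\kappa_l(u)\,h(x+u-\ii Tv_l)\,du=\int\tilde h(\omega)m_l(\omega)e^{\ii\omega\cdot x}d\omega .
\]
Because $\sum_lm_l=1$ wherever $\hat\mu\neq\hat\nu$, it follows that
\[
\int h\,d(\mu-\nu)=\sum_l\iint\kappa_l(u)\,h(x+u-\ii Tv_l)\,du\,d(\mu-\nu)(x).
\]
Let $\xi(N)$ be the probability of the count $N$ given an exceptional draw. By \eqref{eq:kappa} and \eqref{eq:shift}, the last expression has modulus at most $Ce^{-(1/2-\delta)T}\xi(N)$.

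The two probabilities of $N_1=N$ therefore differ by at most this amount, and each is at least $\varepsilon\xi(N)$. Their $\chi^2$ divergence is at most
\[
Ce^{-(1-2\delta)T}/\varepsilon\le Ck^{-1-\eta/4}.
\]
For $k$ independent buckets it is at most $(1+Ck^{-1-\eta/4})^k-1\to0$.
\end{proof}

Two random populations are called \emph{indistinguishable} if the total variation distance between the unconditional laws of their $n$ observations tends to zero.

\begin{lemma}
\label{lem:convert}
In Lemma \ref{lem:hide}, fix $\rho\in\Delta$. Suppose that in both cases, with probability tending to one, $\sum_iY_{ij}/4T\ge(1+\eta/2)n\rho_j$ for all $j$. Then the two random populations defined by $p_{ij}=\rho_jY_{ij}/\sum_lY_{lj}$ are indistinguishable. (If a denominator vanishes, put $p_{ij}=\rho_j/k$.) The same holds if $Y_k$ is replaced by a common deterministic value.
\end{lemma}

\begin{proof}
Given the $Y_i$, the counts of class $j$, listed in random order, form a Poisson number of independent draws from the distribution proportional to $(Y_{ij})_i$. Draw $n$ labels from $\rho$, and give each label the next unused draw of its class. The supply runs out with probability $o(1)$, so the result can be coupled with an exact sample from the population up to that probability. This procedure uses only the counts and cannot increase total variation. A common deterministic bucket does not increase it either.
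\end{proof}

Lower bounds follow from Le Cam's two-point argument, in the following form.

\begin{lemma}
\label{lem:lecam}
Let two random populations be indistinguishable. Suppose that for some numbers $a=a_k$ and $r=r_k>0$, with probability tending to one, the target is at least $a+r$ for the first and at most $a-r$ for the second. Then every estimator has $\sup_P\E\,\mathrm{err}\ge(1-o(1))r$ and $\sup_P\Pr\{\mathrm{err}\ge r\}\ge\frac12-o(1)$.
\end{lemma}

\begin{proof}
Let $W$ be the estimate clipped to $[a-r,a+r]$. Outside events of probability $o(1)$, the error is at least $a+r-W$ in the first case and at least $W-a+r$ in the second. The two means of $W$ differ by $o(r)$, so the two mean errors add up to at least $2r-o(r)$. Likewise, the probabilities of $W\le a$ in the first case and of $W>a$ in the second add up to $1-o(1)$.
\end{proof}

\subsection{Best approximation in one variable}

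Let $f_1(x)=|x|$ and $f_2(x)=x^2\log x^2$. Put
\[
a_j=\inf_g\,\sup_{x\in\R}|f_j(x)-g(x)|,
\]
where $g$ ranges over the entire functions of exponential type at most $1$. By a theorem of Bernstein (see \cite{lubinsky}), $\beta:=a_1$ equals the limit of $m$ times the error of best uniform approximation of $|x|$ on $[-1,1]$ by polynomials of degree $m$. Its value is $0.2801694990\ldots$ \cite{varga}. The constant $a_2$ is needed only in the appendix.

We use the Paley--Wiener theorems and the following form of the Phragm\'en--Lindel\"of principle \cite[Ch.~6]{boas}. A function of exponential type at most $1$ in a closed upper or lower half-plane that is bounded by $B$ on $\R$ is bounded there by $Be^{|\Imag z|}$.

\begin{lemma}
\label{lem:approx}
For $j\in\{1,2\}$ we have $0<a_j<\infty$, and for every $\eta>0$:
\begin{enumerate}
\item[(a)] There is an even entire $g$ of type at most $1$, real on $\R$, with $|g(x)-f_j(x)|\le\min\{a_j+\eta,\ C/(1+|x|)\}$ on $\R$. For $j=1$, also $|g'(z)|\le Ce^{|\Imag z|}$.
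\item[(b)] There are twins $\mu,\nu$ on $\R$, with finite moments of all orders, such that $\int f_j\,d(\mu-\nu)\ge2a_j-\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $f=f_j$. For $s>0$, the function $f(sx)-s^jf(x)$ is a multiple of $x^2$. Let $\varphi$ be a real even Schwartz function with spectrum in $[-\frac12,\frac12]$ and $\hat\varphi=1$ near $0$. Convolution with $\varphi$ preserves polynomials, and $|f'''(x)|\le C/|x|$ for $x\neq0$. A second-order Taylor expansion on $[x-|x|/2,x+|x|/2]$ therefore shows that the continuous function $h=f-f*\varphi$ is $O(1/(1+|x|))$.

Let $\mathcal B$ be the space of real Schwartz functions with spectrum in $[-1,1]$, and let $d$ be the uniform distance from $h$ to $\mathcal B$. Since $f*\varphi$ is entire of type at most $\frac12$, we have $a_j\le d<\infty$. Also $d>0$, since a uniform limit of elements of $\mathcal B$ is smooth and $h$ is not. Fix an even $\psi\in\mathcal B$ with $0\le\psi\le1=\psi(0)$, and put $\psi_\epsilon(x)=\psi(\epsilon x)$.

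(a) By rescaling a nearly best approximation, we find $s\in(\frac12,1)$ and a real entire $g_0$ of type at most $s$ with $\|f-g_0\|_\infty\le a_j+\eta/2$. The function $g_0-f*\varphi$ is bounded and of type at most $s$, so all its derivatives are bounded. Thus $w=(g_0-f*\varphi)\psi_\epsilon$ lies in $\mathcal B$ for $\epsilon\le1-s$. Now
\[
h-w=\psi_\epsilon(f-g_0)+(1-\psi_\epsilon)h
\]
has norm at most $a_j+\eta$ for small $\epsilon$. This proves $d=a_j$. Take for $g$ the even part of $f*\varphi+w$. For $j=1$ its derivative is bounded on $\R$, and the Phragm\'en--Lindel\"of principle applies.

(b) By the Hahn--Banach theorem in $C_0(\R)$, there is a real signed measure $\tau$ with $\|\tau\|\le1$ that annihilates $\mathcal B$ and satisfies $\int h\,d\tau=a_j$. It may be taken symmetric, and $\hat\tau=0$ on $[-1,1]$. For $\epsilon<\frac12$, the measure $\psi_\epsilon\tau$ has all moments and its Fourier transform vanishes on $[-1+\epsilon,1-\epsilon]$. So it annihilates $1$, $x^2$ and $f*\varphi$. Its image $\sigma$ under $x\mapsto(1-\epsilon)x$ satisfies $\hat\sigma=0$ on $[-1,1]$ and
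\[
\int f\,d\sigma=(1-\epsilon)^j\int h\psi_\epsilon\,d\tau\longrightarrow a_j\qquad(\epsilon\to0).
\]
The positive and negative parts $\sigma_\pm$ each have mass $\|\sigma\|/2\le\frac12$. For small $\epsilon$, the measures $2\sigma_\pm+(1-\|\sigma\|)\delta_0$ are the required twins.
\end{proof}

\section{The Resolution Limit}
\label{sec:resolution}

\subsection{Resolution Theorem}

\begin{theorem}[Resolution Theorem]
\label{th:resolution}
Suppose that $c_k\to c\in(0,\infty)$.
\begin{enumerate}
\item[(a)] For every admissible $G$ there is an estimator $Z$ with $\sup_P\E|Z-\int G\,d\mu_P|\to0$. In particular, $\hat\mu_P(\omega)$ can be estimated consistently, uniformly in $P$, for every $|\omega|\le1$.
\item[(b)] For any twins $\mu,\nu$ of energy $c$ there are indistinguishable random populations $P,Q$ with $\mu_P\to\mu$ and $\mu_Q\to\nu$ weakly in probability. Both have class proportions equal to the mean $\rho$ of $M_\mu/c$.
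\end{enumerate}
\end{theorem}

Thus populations with limiting profiles $\mu$ and $\nu$ of energy $c$ can always be told apart if and only if $\hat\mu$ and $\hat\nu$ differ somewhere in the unit ball.

\begin{proof}
(a) We have $|G((1-\eta)x)-G(x)|\le B\eta|x|(1+|x|)$. By Lemma \ref{lem:Z}, the mean error of $Z_G$ is at most $B\eta(\sqrt c+c)+o(1)$, uniformly in $P$. Let $\eta$ tend to zero slowly.

(b) Fix $\eta$. Let $\zeta$ be uniform on the sign changes of $\sqrt{(3+\eta)c\rho}$. Then $\mu_\eta=(1-\eta)\mu+\eta\zeta$ and $\nu_\eta=(1-\eta)\nu+\eta\zeta$ are twins, and both give $x_j^2$ the mean $(1+\eta)^2c\rho_j$. Apply Lemma \ref{lem:hide} to them.

The exceptional draws form a vanishing fraction, and their expected contribution to $\frac1k\sum_i|Y_i|_1$ is $O(\varepsilon T^2)=o(1)$. By the law of large numbers, $\frac1k\sum_iY_{ij}\to(1+\eta)^2c\rho_j$ in probability. Hence $\sum_iY_{ij}/(4Tn)\to(1+\eta)\rho_j$, and Lemma \ref{lem:convert} gives indistinguishable populations with proportions $\rho$.

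For $\rho_j>0$ these satisfy $4n(\log k)p_{ij}=(1+o(1))Y_{ij}/(1+\eta)^2$, where the $o(1)$ is in probability and does not depend on $i$. Coordinates with $\rho_j=0$ vanish almost surely under $\mu_\eta$ and $\nu_\eta$. So the two profiles converge to the images of $\mu_\eta$ and $\nu_\eta$ under $x\mapsto x/(1+\eta)$. These images tend to $\mu$ and $\nu$ as $\eta\to0$, and it suffices to let $\eta$ tend to zero slowly.
\end{proof}

\subsection{The minimax error of every intrinsic limit}

For an intrinsic limit $A$ on $\mathcal S_\Pi$, define
\[
\Psi_A(c)=\tfrac12\sup\big\{A(M_\mu/c)-A(M_\nu/c):\ \mu,\nu\text{ twins of energy }c,\ M_\mu/c\in\mathcal S_\Pi\big\}.
\]
This extremal problem involves neither $n$, nor $k$, nor any sampling noise.

\begin{theorem}
\label{th:general}
Suppose that $c_k\to c\in(0,\infty)$. Over the populations with class proportions in $\Pi$,
\[
\inf_{\hat A}\,\sup_P\ \E|\hat A-A(S_P)|\longrightarrow\Psi_A(c).
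\]
If $\Psi_A(c)>0$, it is the exact error in the sense of Definition \ref{def:exact}.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Take twins that nearly attain the supremum, and $P,Q$ from Theorem \ref{th:resolution}(b). The profiles converge weakly and their energies converge to the energy of the limit. By \eqref{eq:M}, $S_P\to M_\mu/c$ and $S_Q\to M_\nu/c$ in probability. Apply Lemma \ref{lem:lecam}.

\emph{Test functions.} Let $\varphi$ be a real radial Schwartz function with integral $1$ and spectrum in the unit ball. For a monomial $f$ on $\Delta$, put $F(x)=|x|^2f(x^2/|x|^2)$ and $G_f=F*\varphi$. We have $|\nabla F(x)|\le C|x|$, and $|\varphi(z)|\le C_q(1+|z|)^{-q}e^{|\Imag z|}$ for every $q$. Hence $G_f$ is admissible and $|F-G_f|\le C(1+|x|)$ on $\R^D$. For twins, $\varphi*(\mu-\nu)=0$, so $\int G_f\,d(\mu-\nu)=0$ by Fubini's theorem. Let $G_1,G_2,\dots$ list all $G_f$ and all $G_\omega$ with $\omega$ rational and $|\omega|\le1$.

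\emph{Claim.} If $Q_k,Q_k'$ have proportions in $\Pi$ and $\int G_l\,d(\mu_{Q_k}-\mu_{Q_k'})\to0$ for every $l$, then $\limsup\,[A(S_{Q_k})-A(S_{Q_k'})]\le2\Psi_A(c)$.

To prove it, pass to a subsequence along which the upper limit is attained, the profiles converge to $\mu,\nu$, and the score distributions converge to $S,S'\in\mathcal S_\Pi$. This is possible because the energies are bounded. The functions $G_\omega$ show that $\mu,\nu$ are twins, although their energy may be less than $c$. Since $F-G_f$ grows at most linearly, it is uniformly integrable, and
\begin{align*}
c\int f\,d(S-S')&=\lim\int(F-G_f)\,d(\mu_{Q_k}-\mu_{Q_k'})\\
&=\int(F-G_f)\,d(\mu-\nu)=\int f\,d(M_\mu-M_\nu).
\end{align*}
Monomials determine measures on $\Delta$, so $L:=cS-M_\mu=cS'-M_\nu$. By Fatou's lemma for weak convergence, $L\ge0$.

For $\epsilon\in(0,1)$, choose a sign-invariant probability measure $\zeta$ with $M_\zeta=L/\epsilon+M_\mu$. Such a measure exists: if the right side has mass $m$, draw $y$ from its normalization and give $\sqrt{my}$ random signs. The twins $(1-\epsilon)\mu+\epsilon\zeta$ and $(1-\epsilon)\nu+\epsilon\zeta$ have energy $c$, and their measures $M$ are $cS$ and $cS'+\epsilon(M_\mu-M_\nu)$. Letting $\epsilon\to0$ gives $A(S)-A(S')\le2\Psi_A(c)$, as claimed.

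\emph{Upper bound.} Let $Z_l$ estimate $\int G_l\,d\mu_P$ as in Theorem \ref{th:resolution}(a), and put
\[
d(Q)=\sum_l2^{-l}\min\Big\{1,\Big|Z_l-\int G_l\,d\mu_Q\Big|\Big\}.
\]
Then $\sup_P\E\,d(P)\to0$, so there are $t_k\to0$ with $\sup_P\Pr\{d(P)\ge t_k\}\to0$. Let $J$ be the smallest closed interval containing $A(S_Q)$ for all $Q$ with proportions in $\Pi$ and $d(Q)<t_k$. It contains $A(S_P)$ with probability tending to one, uniformly in $P$. By the Claim, its length is at most $2\Psi_A(c)+o(1)$ whatever the data. Return its midpoint, or any value of $A$ if $J$ is empty. Since $A$ is bounded, this proves the upper bound.
\end{proof}

The proof also shows which populations are difficult. Suppose that the true profiles converge to a measure with a finite exponential moment. This measure is determined by its moments, so it has no twin but itself. The argument of the Claim then gives $S=S'$, and the length of $J$ tends to zero in probability, however small $c$ is.

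\section{Application to Binary Classification}
\label{sec:binary}

In this section $D=2$ and $c_k\to\infty$.

\subsection{The algorithm}

For $t\in[0,1]$, the smallest risk with error costs $t$ and $1-t$ is
\[
R_t(P)=\sum_i\min\{tp_{i0},(1-t)p_{i1}\}=\frac1{c_k}\int m_t^2\,d\mu_P,
\]
where $m_t(x)=\min\{\sqrt t\,|x_0|,\sqrt{1-t}\,|x_1|\}$. In particular $\BE=2R_{1/2}$. Put
\[
u=\sqrt t\,x_0+\sqrt{1-t}\,x_1,\qquad v=\sqrt t\,x_0-\sqrt{1-t}\,x_1 .
\]
Then $m_t^2=\frac14(u^2+v^2)-\frac12|u||v|$. Fix $\eta\in(0,\frac12)$, take $g$ from Lemma \ref{lem:approx}(a) with $j=1$, and let $g_s(x)=g(sx)/s$. Define
\begin{equation}
H_t=\frac{u^2+v^2}4-\frac12\Big[g_{1-\eta}(u)g_\eta(v)+g_\eta(u)g_{1-\eta}(v)-g_\eta(u)g_\eta(v)\Big]
\label{eq:H}
\end{equation}
and $\hat R_t=Z_{H_t}/((1-\eta)^2c_k)$. Algorithm \ref{algo} spells out the estimate $2\hat R_{1/2}$ of the BE.

\begin{algorithm}[h]
\SetAlgoLined
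Set $T=(1-\eta)\log k$ and draw $n^*\sim\Poi((1-\eta)n)$\;
\If{$n^*>n$}{return $1/4$\;}
Aggregate the first $n^*$ observations into counts $N_i=(N_{i0},N_{i1})$\;
\For{$i=1,\dots,k$}{compute $H_{1/2}^\sharp(N_i)$ from \eqref{eq:sharp} and \eqref{eq:H}\;}
Return $\sum_iH_{1/2}^\sharp(N_i)/(2(1-\eta)nT)$, clipped to $[0,1/2]$\;
\caption{Estimation of the Bayes error of the population.}
\label{algo}
\end{algorithm}

\begin{lemma}
\label{lem:R}
Let $\beta_\eta=(\beta+\eta)/(1-\eta)^2$. For every $q\ge2$, uniformly in $t$ and $P$,
\[
|\E\hat R_t-R_t|\le\beta_\eta\sqrt{R_t/c_k}+C/c_k,\qquad
\|\hat R_t-\E\hat R_t\|_{L^q}\le Ck^{-\eta/4}c_k^{-1/2}.
\]
\end{lemma}

\begin{proof}
A sign change of $x_0$ or $x_1$ exchanges $u$ and $v$ up to sign, so $H_t$ is even in each coordinate. At a complex point $z$ we have $|\Imag u|,|\Imag v|\le|\Imag z|$. Also $|g_s'(w)|\le Ce^{s|\Imag w|}$ and $|g_s(w)|\le C(1+|w|)e^{s|\Imag w|}$ for $s\in\{\eta,1-\eta\}$. In each product in \eqref{eq:H} the two indices add up to at most $1$. So $H_t$ is admissible uniformly in $t$, and Lemma \ref{lem:Z} gives the second bound.

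Write $g_s(x)=|x|+d_s(x)$. The bracket in \eqref{eq:H} equals
\[
|u||v|+|u|\,d_{1-\eta}(v)+|v|\,d_{1-\eta}(u)+O(1).
\]
For $x_0,x_1\ge0$ we have $u=2m_t+|v|\ge|v|$. Since $x\,d_{1-\eta}(x)$ is bounded and $|d_{1-\eta}|\le(\beta+\eta)/(1-\eta)$, it follows that on $\R^2$
\[
|H_t-m_t^2|\le\frac{\beta+\eta}{1-\eta}\,m_t+C .
\]
Evaluate this at $(1-\eta)x$, integrate against $\mu_P$, and use $\int m_t\,d\mu_P\le\sqrt{c_kR_t}$.
\end{proof}

\subsection{The best ROC curve}

Fix class proportions $\rho$ with $\rho_0\rho_1>0$. Let $\mathcal E_P$ be the set of $(a,b)\in\R^2$ such that some randomized classifier has false positive rate at most $a$ and false negative rate at most $b$. Up to a reflection, the boundary of $\mathcal E_P$ traces the best ROC curve. The set is closed and convex, and it is described by the inequalities $ta+(1-t)b\ge K_P(t)$ for $t\in[0,1]$, where
\[
K_P(t)=\sum_i\min\{tp_{i0}/\rho_0,\ (1-t)p_{i1}/\rho_1\}.
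\]
The value $K_P(\frac12)$ is the smallest balanced error rate, and $1-2K_P(\frac12)$ is the total variation distance between the two class-conditional distributions.

As in Hajek and Kang \cite{hajek}, who observe likelihood ratios directly, ROC curves are compared in the L\'evy metric. The distance between two regions is the infimum of the $\epsilon\ge0$ for which each region, shifted by $(\epsilon,\epsilon)$, lies in the other.

\begin{theorem}
\label{th:roc}
Let $n\log k/k\to\infty$. Over the populations with class proportions $\rho$, the exact error for the smallest balanced error rate is
\[
r=\frac\beta4\sqrt{\frac{k}{\rho_0\rho_1\,n\log k}},
\]
and the exact error for the total variation distance is $2r$. If also $\log n=O(\log k)$, then $r$ is the exact error for the best ROC curve in the L\'evy metric.
\end{theorem}

\begin{proof}
Note that $r=\beta/\sqrt{4\rho_0\rho_1c_k}$.

\emph{Upper bound.} With $w=t/\rho_0+(1-t)/\rho_1$ and $t'=t/(\rho_0w)$ we have $K_P(t)=wR_{t'}(P)$. Put $\hat K(t)=w\hat R_{t'}$. Since $K_P(t)\le\min(t,1-t)$,
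\[
wK_P(t)\le t(1-t)\Big(\frac1{\rho_0}+\frac1{\rho_1}\Big)\le\frac1{4\rho_0\rho_1}.
\]
By Lemma \ref{lem:R}, $\hat K(t)$ has bias at most $(\beta_\eta/\beta+o(1))r$, and its fluctuation has $L^q$ norm $O(k^{-\eta/4}r)$. Since $\beta_\eta\to\beta$ as $\eta\to0$, this settles $t=\frac12$.

For the curve, use the grid $t\in\{0,\frac1n,\dots,1\}$. The largest fluctuation on the grid has mean $O(n^{1/q}k^{-\eta/4}r)$, which is $o(r)$ for a large fixed $q$. Let $\hat{\mathcal E}$ be the region where $ta+(1-t)b\ge\hat K(t)$ at all grid points, and let $\epsilon$ be the largest error of $\hat K$ on the grid. Then $\mathcal E_P+(\epsilon,\epsilon)\subseteq\hat{\mathcal E}$. Conversely, for $(a,b)\in\hat{\mathcal E}$ the affine function $ta+(1-t)b+\epsilon$ dominates $K_P$ on the grid. Since $K_P$ is $1$-Lipschitz, it dominates $K_P-1/n$ on $[0,1]$. So the L\'evy distance is at most $\epsilon+1/n$, and $1/n=o(r)$.

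\emph{Lower bound.} An estimated region gives the estimate $\inf(a+b)/2$ of $K_P(\frac12)$, with error at most the L\'evy distance. It therefore suffices to treat $K_P(\frac12)$.

Let $\theta$ follow either of the twins of Lemma \ref{lem:approx}(b) for $j=1$. Let $s=(1+\eta)\sqrt{c_k}$ and
\[
X=s\,(\sqrt{\rho_0},\sqrt{\rho_1})+\theta\,(\sqrt{\rho_1},-\sqrt{\rho_0}).
\]
The two laws of $X$ have equal Fourier transforms on the unit ball, so Lemma \ref{lem:hide} applies. For draws that are not exceptional,
\[
\frac{Y_{i0}}{\rho_0}=s^2+2s\theta_i\sqrt{\frac{\rho_1}{\rho_0}}+O(\theta_i^2),\qquad
\frac{Y_{i1}}{\rho_1}=s^2-2s\theta_i\sqrt{\frac{\rho_0}{\rho_1}}+O(\theta_i^2).
\]
For exceptional draws $\E|Y-s^2\rho|_1\le C(s+T^2)$, and $\varepsilon(s+T^2)=o(s)$. The law of $\theta$ is fixed and symmetric, and $s\to\infty$. Hence, in probability,
\[
\frac1k\sum_i\frac{Y_{ij}}{\rho_j}=s^2+o(s),\qquad
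\frac1k\sum_i\Big|\frac{Y_{i0}}{\rho_0}-\frac{Y_{i1}}{\rho_1}\Big|=\frac{2s\,\E|\theta|}{\sqrt{\rho_0\rho_1}}+o(s).
\]
Since $ks^2/4T=(1+\eta)n$, Lemma \ref{lem:convert} gives indistinguishable populations. By the first relation, each differs from $(Y_{ij}/ks^2)$ by $o(1/s)$ in $\ell_1$. Therefore
\[
K_P(\tfrac12)=\frac12-\frac14\sum_i\Big|\frac{p_{i0}}{\rho_0}-\frac{p_{i1}}{\rho_1}\Big|
=\frac12-\frac{\E|\theta|+o(1)}{2s\sqrt{\rho_0\rho_1}}.
\]
The two values of $\E|\theta|$ differ by at least $2\beta-\eta$. Lemma \ref{lem:lecam}, with $\eta$ arbitrarily small, completes the proof.
\end{proof}

\subsection{The Bayes error}

\begin{theorem}
\label{th:be}
Let $n\log k/k\to\infty$ and fix $b\in(0,\frac12]$. Over the populations with $\BE(P)\le b$, the exact error for the Bayes error is
\[
\beta\sqrt{\frac{b\,k}{2n\log k}}.
\]
Algorithm \ref{algo}, which uses neither $b$ nor the class proportions, attains it as $\eta\to0$. In particular, over all populations,
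\[
\inf_{\widehat{\BE}}\,\sup_P\ \E\big|\widehat{\BE}-\BE(P)\big|=(1+o(1))\,\frac\beta2\sqrt{\frac{k}{n\log k}}.
\]
\end{theorem}

\begin{proof}
The stated error equals $\beta\sqrt{2b/c_k}$. By Lemma \ref{lem:R}, $2\hat R_{1/2}$ has bias at most $\beta_\eta\sqrt{2\,\BE(P)/c_k}+C/c_k$ and standard deviation $o(c_k^{-1/2})$. This is the upper bound.

For the lower bound, take the two random populations from the proof of Theorem \ref{th:roc}, with $\rho=(\frac12,\frac12)$, with $k-1$ buckets and with sample size $n'=\lceil2b(1+\eta)n\rceil$. For them $\BE=K_P(\frac12)$. Multiply each by $2b$, and add one bucket of mass $1-2b$ containing only class $0$. This multiplies the BE by $2b$, so that it is at most $b$.

Except with probability $o(1)$, $n$ observations from a new population can be simulated from $n'$ observations from the old one. The new populations are thus indistinguishable. Half the gap between their Bayes errors is at least $(1-O(\eta))\,2b\,\beta/\sqrt{2bc_k}$, and Lemma \ref{lem:lecam} applies.
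\end{proof}

Comparing Theorems \ref{th:general} and \ref{th:be} along sequences in which $c_k$ grows slowly shows that $\Psi_{\BE}(c)\sim\beta/\sqrt c$ as $c\to\infty$. The two regimes therefore join without a gap.

\subsection{Comparison with the ILD algorithm}

The ILD algorithm reports the error rate $\frac12-\frac1{2n}\sum_i|N_{i0}-N_{i1}|$, computed from all $n$ observations. Let the buckets be equally likely and the labels be fair coins, so that $\BE=\frac12$. If $n/k\to\infty$, the central limit theorem shows that the reported value is too low by $(1+o(1))\sqrt{k/(2\pi n)}$ on average. To guarantee the same small error, the ILD algorithm thus needs asymptotically at least $2\log k/(\pi\beta^2)\approx8.1\log k$ times as many observations as an optimal estimator.

For a sense of scale, the Framingham example of \cite{ild} has $177$ buckets, $4238$ patients and an error rate near $0.15$. The leading term in Theorem \ref{th:be} is about $0.7$ percentage points for the whole dataset and about $1.5$ for its $20\%$ validation part. These numbers only illustrate an asymptotic formula and are not finite-sample guarantees.

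\section{Conclusions}
\label{sec:concl}

A sparse sample with categorical features has a sharp resolution: it shows the profile of the population up to a definite frequency and no further. This fact and its proof give:
\begin{itemize}
\item the limiting minimax error of every intrinsic limit, including the BE and the largest AUC, when $n$ is of order $k/\log k$;
\item closed forms, in terms of Bernstein's constant, for the binary BE, the total variation distance and the best ROC curve at larger sample sizes;
\item the exact gain over evaluating the BE on the dataset itself.
\end{itemize}

The results are asymptotic in $k$, and no rate is claimed for the $o(1)$ terms. For the AUC and for more than two classes, the answer is the extremal value $\Psi_A(c)$, for which we have no closed form. Evaluating it, and finding exact errors for continuous features under smoothness assumptions, remain open.

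\appendix
\section{The Shannon Entropy}

The same tools give the exact constant for the entropy $H(P)=-\sum_ip_i\log p_i$, where now $D=1$. Its minimax root mean squared error is of order $k/(n\log k)+(\log k)/\sqrt n$ \cite{jvhw,wuyang}. The next theorem covers the whole range in which this tends to zero and the first term dominates.

\begin{theorem}
If $n\log k/k\to\infty$ and $n=o(k^2/\log^4k)$, the exact error for the entropy over all distributions on $k$ points is
\[
\frac{a_2}{4}\cdot\frac{k}{n\log k},
\]
where $a_2$ is the uniform distance on $\R$ from $x^2\log x^2$ to the entire functions of exponential type at most $1$.
\end{theorem}

\begin{proof}
The stated error is $a_2/c_k$.

\emph{Upper bound.} Let $T=(1-\eta)\log k$ and $L=4T(1-\eta)n=(1-\eta)^2kc_k$. Then $H(P)=\log L-\frac1L\sum_if_2(\sqrt{Lp_i})$. With $g$ from Lemma \ref{lem:approx}(a) for $j=2$, the estimator
\[
\hat H=\log L-\frac1L\sum_ig^\sharp(N_i)
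\]
has bias at most $(a_2+\eta)k/L$. It remains to show that its standard deviation is $o(1/c_k)$.

Let $N\ge1$ and $x=x_N\ge2$, and put $\ell(y)=f_2(x)+(1+\log x^2)(y^2-x^2)$. For real $y$,
\[
0\le f_2(y)-\ell(y)\le(y^2-x^2)^2/x^2\le4(1+|y-x|)^4 .
\]
Apply the Phragm\'en--Lindel\"of principle to $(g-\ell)(z)/(z-x\pm\ii)^4$ in the two half-planes. It gives $|(g-\ell)(z)|\le C(1+|z-x|)^4e^{|\Imag z|}$. Since $\ell^\sharp(N)=\ell(x)=f_2(x)$, Lemma \ref{lem:sharp} with $\delta=\eta/8$ yields
\[
|g^\sharp(N)-f_2(x_N)|\le Ck^{1/2-\eta/4}.
\]
This also holds for $N=0$, as $g^\sharp(0)=g(0)$. By independence, these differences contribute at most $Ck^{1-\eta/4}/L=o(1/c_k)$ to the standard deviation.

For the remaining part, the Poisson Poincar\'e inequality $\operatorname{Var}h(N)\le\lambda\,\E(h(N+1)-h(N))^2$ gives $\operatorname{Var}f_2(x_{N_i})\le CT^2np_i\log^2n$. This contributes $O((\log n)/\sqrt n)$, which is $o(1/c_k)$ by the assumption on $n$.

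\emph{Lower bound.} Apply Lemma \ref{lem:hide} to the twins of Lemma \ref{lem:approx}(b) for $j=2$, and replace $Y_k$ by the constant $L'=(1+\eta)^2kc_k$. Now $L'/4T=(1+\eta)n$, so Lemma \ref{lem:convert} gives indistinguishable populations. With $W=\sum_{i<k}Y_i$,
\[
H(P)=\Big[\log(L'+W)-\frac{L'\log L'}{L'+W}\Big]-\frac1{L'+W}\sum_{i<k}Y_i\log Y_i .
\]
In probability, $W=k\,\E X^2+O(\sqrt k+k\varepsilon T^2)$, and $\E X^2$ is the same for both twins. The derivative of the bracket in $W$ is $O((\log k)/L')$. So the bracket equals a common deterministic number plus $o(k/L')$, and $W=o(L')$.

Exceptional draws satisfy $\E|Y\log Y|\le1+\E Y^2\le CT^4$, and $\varepsilon T^4\to0$. Hence $\frac1k\sum_{i<k}Y_i\log Y_i\to\E f_2(X)$ in probability. The two entropies therefore concentrate, up to $o(1/c_k)$, at values that are at least $(2a_2-\eta)/((1+\eta)^2c_k)$ apart. Lemma \ref{lem:lecam} finishes the proof.
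\end{proof}

\end{document}
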